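# Optimal channel activation and the squashed entanglement of a Majorana pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under parity superselection, correlations that are invisible on one fermionic copy can be used on several. Salek, Negari, Smith, Eisert, and Leung demonstrated this with a shared Majorana pair, and with a channel that carries nothing in one use but half a bit per use asymptotically. We establish two sharp limits. First, half a bit cannot be improved. Every fermionic channel on finitely many modes, Gaussian or not, whose one-use Holevo information vanishes has unassisted classical capacity at most half a bit, and decoding fails above this rate. Second, we compute the squashed entanglement of the noisy pair $\tau_t$ at every correlation strength $t$, in terms of complete elliptic integrals. This gives the optimal lower bound on conditional mutual information from one correlator of odd operators. As $t\to0$, the squashed entanglement is asymptotic to $\pi^2t^2/(16\log(1/t))$. The quadratic faithfulness bound of ordinary quantum theory therefore fails for two fermionic modes, and at any fixed number of modes its optimal replacement loses exactly one logarithm. The proof shows that Gaussian extensions suffice for every fermionic Gaussian state. It also implies that formation and distillation of $\tau_t$ have different rates for all $0<t<1$.

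## I. Introduction

Asymptotic rates in quantum information theory are difficult to compute because collective processing can outperform processing copy by copy. For fermions this happens in the smallest systems. Parity superselection makes an odd operator on one copy unobservable, whereas a product of odd operators on two copies is physical.

Salek, Negari, Smith, Eisert, and Leung [1] obtained exact nonadditivity results from this mechanism. Their channel has zero one-use Holevo information and classical capacity $\frac12\log2$. Their states are
$$\tau_t=\tfrac14(\mathbf 1-\mathrm i t\gamma_2\gamma_3),\qquad 0\le t\le1,$$
with one mode per party. The entanglement of formation of $\tau_t$ is nonadditive for $t>0$, and $\tau_1$ is formed and distilled at equal rates. They also proved that the physical squashed entanglement $E_{\rm sq}$ is additive, without evaluating it.

We ask how far these results extend. Can a larger or non-Gaussian channel be activated by more than half a bit? How much entanglement does an odd correlation guarantee, as judged by the additive measure? Does reversibility survive noise?

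For every fermionic channel $\mathcal N$ on finitely many modes, we prove
$$\chi^{\rm phys}(\mathcal N)=0\quad\Longrightarrow\quad\chi^{\rm phys}(\mathcal N^{\otimes m})\le\frac m2\log2 .\tag{1.1}$$
The channel of Ref. [1] attains equality at every even $m$. The bound comes from anticommutation. With the same superselection rule but ordinary tensor products, that channel would transmit $m-1$ bits.

To state the result for $\tau_t$, let $K=K(k)$ be the complete elliptic integral of the first kind with modulus $k$, and put $K'=K(\sqrt{1-k^2})$. Define a function $e$ by
$$t=\frac2\pi\,kK',\qquad e(t)=\frac{k^2KK'}{2\pi}+\frac18\log(1-k^2),\qquad 0<k<1.\tag{1.2}$$
It extends to a continuous increasing function on $[0,1]$, with $e(0)=0$ and $e(1)=\frac12\log2$. We prove
$$E_{\rm sq}(\tau_t^{\otimes m})=m\,e(t),\qquad e(t)\sim\frac{\pi^2t^2}{16\log(1/t)}\quad(t\to0).\tag{1.3}$$
The optimization covers all physical extensions with finitely many modes.

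The logarithm in Eq. (1.3) has no counterpart for qubits. In fixed dimension, ordinary squashed entanglement [2] is at least a constant times the squared distance from the separable states [3]. The state $\tau_t$ is at trace distance $t/2$ from the physically separable states, so this bound fails for fermions. Corollary III.5 gives the optimal replacement.

The converse in Eq. (1.3) rests on a central limit estimate that is uniform in the size of the extension. It shows that Gaussian extensions suffice for every fermionic Gaussian state. By contrast, Adesso [4] showed that Gaussian decompositions do not suffice for fermionic entanglement of formation.

The closest earlier work is as follows. Bravyi [5] studied the classical capacity of Gaussian product channels. Negari and Salek [6] gave upper bounds on the squashed entanglement of extendible fermionic Gaussian states, and bosonic bounds appear in Ref. [7]. Ahmed and Smith [8] showed that no finite extension is optimal for a dephased qubit Bell pair. We know of no earlier evaluation of $E_{\rm sq}(\tau_t)$ for $0<t<1$.

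Several techniques are borrowed. Combining superadditivity with a rotation of copies follows Wolf, Giedke, and Cirac [9] and Geng and Nair [10]. The fermionic central limit theorem goes back to Hudson [11]. Our uniform estimate uses a resolvent formula for relative entropy [12] and projections of the kind used for classical Fisher information [13]. Interlacing sequences are encoded as in the Markov–Krein correspondence [14]. The two-replica sign behind Eq. (1.1) is related to the fermionic partial transpose [15].

Section II fixes conventions. Section III treats squashed entanglement, and Section IV treats channels. The appendices contain the elliptic calculation, the central limit estimate, and the operational rates.

## II. Fermionic setting and information measures

We follow the conventions of Ref. [1]. All systems are finite, all logarithms are natural, and physical states commute with total parity. Products of states and of channels are fermionic.

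### A. Restrictions and entropies

It is convenient to allow a subsystem to be any set $X$ of Majorana operators. The restriction $\omega_X$ is obtained from $\omega$ by deleting every monomial that contains a Majorana outside $X$. On physical states, deleting $\gamma$ is the channel $\omega\mapsto(\omega+\gamma\omega\gamma)/2$.

Let $d(X)$ be the relative entropy of $\omega_X$ with respect to the maximally mixed state. If $X$ consists of $n$ whole modes, then $d(X)=n\log2-S(X)$. Any set can be completed to whole modes with an uncorrelated Majorana, which leaves $d$ unchanged. For disjoint sets,
$$I(A:B|E)=d(ABE)+d(E)-d(AE)-d(BE).\tag{2.1}$$

Since $d(XY)-d(Y)=D(\omega_{XY}\|\omega_Y)$, data processing shows that this quantity is nonnegative and does not increase under channels on $A$ or $B$. The chain rule then gives
$$I(A_1\cdots A_N:B_1\cdots B_N|E)\ge\sum_{q=1}^NI(A_q:B_q|EA_{<q}B_{<q}).\tag{2.2}$$
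The physical squashed entanglement is
$$E_{\rm sq}(\rho)=\tfrac12\inf I(A:B|E)_\omega,$$
where the infimum runs over physical extensions $\omega$ of $\rho$.

### B. Gaussian states

The covariance matrix has entries $M_{jl}=\frac{\mathrm i}2\langle[\gamma_j,\gamma_l]\rangle$. We write $\Gamma=\mathrm iM$. Every purely imaginary Hermitian contraction $\Gamma$ defines a Gaussian state. With $h$ the binary entropy, put
$$\varphi(x):=\log2-h\Big(\frac{1+x}2\Big)=-\frac12\int_0^1\log(1-y^2x^2)\,\frac{dy}{y^2}.$$
The second equality follows by comparing power series. The spectrum of the principal submatrix $\Gamma_X$ is symmetric about zero, so a Gaussian state has
$$d(X)=\frac12\operatorname{Tr}\varphi(\Gamma_X)=-\frac12\int_0^1\log\det(\mathbf 1+y\Gamma_X)\,\frac{dy}{y^2}.\tag{2.3}$$

### C. Channels

The adjoint $\mathcal N^*$ of a fermionic channel is unital and completely positive, and it preserves the parity of operators. With superscripts labeling the uses, fermionic powers act by
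$$(\mathcal N^{\otimes m})^*\big(x_1^{(1)}\cdots x_m^{(m)}\big)=\mathcal N^*(x_1)^{(1)}\cdots\mathcal N^*(x_m)^{(m)}.\tag{2.4}$$
The Holevo information $\chi^{\rm phys}$ is optimized over ensembles of physical inputs. Codes are unassisted parallel-block codes. Logical quantum registers and their references have fixed parity, as in Ref. [1].

## III. Exact squashed entanglement

We now determine how much of an odd correlation can be removed by conditioning.

**Theorem III.1 (Optimal bound from odd correlations).**

*(i) Let $a$ and $b$ be odd Hermitian operators of norm at most one, on $A$ and $B$ respectively. Every physical state on $ABE$ satisfies*
$$I(A:B|E)\ge2e\big(|\langle\mathrm iab\rangle|\big).\tag{3.1}$$

*(ii) Let $t_j$ be the singular values of the Alice–Bob block of the covariance matrix of a physical state $\rho$. Then*
$$E_{\rm sq}(\rho)\ge\sum_je(t_j),$$
*with equality if $\rho$ is Gaussian and both marginals are maximally mixed. In particular, $E_{\rm sq}(\tau_t^{\otimes m})=m\,e(t)$.*

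We first solve the problem among Gaussian extensions. We then show that other physical extensions do no better.

### A. The Gaussian lower bound

The Gaussian problem reduces to an optimization over one bounded function. For $x,u\ge0$, let
$$w(x,u)=\tfrac12[\tanh(x+u)+\tanh(x-u)]=\frac{\sinh x\cosh x}{\cosh^2u+\sinh^2x}.$$
This kernel is nonnegative and satisfies
$$w(x,u)=\partial_u\operatorname{artanh}(\tanh x\tanh u),\qquad\int_0^\infty w(x,u)\,du=x.\tag{3.2}$$
For measurable $s:[0,\infty)\to[-1,1]$, define
$$\theta_s(x)=\int_0^\infty s(u)w(x,u)\,du,\qquad T(s)=\int_0^\infty\frac{s(u)\,du}{\cosh^2u},\qquad F(s)=\int_0^\infty\frac{\log\cosh\theta_s(x)}{\sinh^2x}\,dx.$$
We have $T(s)=\theta_s'(0)$. Also $|\theta_s(x)|\le x$, so $F(s)$ is finite.

**Lemma III.2 (Scalar minimum).** *For $0\le t\le1$, the minimum of $F(s)$ subject to $T(s)=t$ is $2e(t)$. For $0<t<1$, the only minimizer, up to null sets, is*
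$$s_*(u)=\operatorname{sgn}\cos(\nu u),\qquad\nu=K'/K.$$

The proof is in Appendix A.

**Lemma III.3 (Gaussian reduction).** *Consider a Gaussian state of two Majoranas $a,b$ and a finite system $E$, with $\langle-\mathrm iab\rangle=t\ge0$. There is a function $s$ with values in $\{-1,0,1\}$ and finitely many jumps such that $T(s)=t$ and $I(a:b|E)\ge F(s)$.*

*Proof.* For $|y|<1$, let $G(y)$ be the $2\times2$ block of $(\mathbf 1+y\Gamma)^{-1}$ indexed by $a,b$. Equations (2.1) and (2.3), together with Jacobi's formula for the minors of an inverse, give
$$I(a:b|E)=-\frac12\int_0^1\log\Big(1-\frac{|G_{ab}|^2}{G_{aa}G_{bb}}\Big)\frac{dy}{y^2}.$$
Let $c=(1,\mathrm i)^{\mathsf T}/\sqrt2$ and $g(y)=c^\dagger G(y)c$. Complex conjugation sends $G(y)$ to $G(-y)$, so
$$g(\pm y)=\tfrac12(G_{aa}+G_{bb})\mp\operatorname{Im}G_{ab}.$$
Put $\theta=\frac12\log[g(-y)/g(y)]$. Then
$$\frac{|G_{ab}|^2}{G_{aa}G_{bb}}\ge\Big(\frac{2\operatorname{Im}G_{ab}}{G_{aa}+G_{bb}}\Big)^2=\tanh^2\theta.\tag{3.3}$$
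Substituting $y=\tanh x$ yields
$$I(a:b|E)\ge\int_0^\infty\frac{\log\cosh\theta}{\sinh^2x}\,dx.$$

It remains to write $\theta$ as $\theta_s$. The spectral theorem gives
$$g(y)=\sum_{i=0}^n\frac{p_i}{1+y\lambda_i}=\frac{\prod_{i=1}^n(1+y\mu_i)}{\prod_{i=0}^n(1+y\lambda_i)},\tag{3.4}$$
where the $p_i$ are positive, $\sum_ip_i=1$, and $\sum_ip_i\lambda_i=t$. The $\mu_i$ are the zeros of $\sum_ip_i/(z-\lambda_i)$. They therefore interlace with the poles:
$$-1\le\lambda_0<\mu_1<\lambda_1<\dots<\mu_n<\lambda_n\le1.$$
It follows that
$$\theta=\sum_i\operatorname{artanh}(y\lambda_i)-\sum_i\operatorname{artanh}(y\mu_i).$$
By Eq. (3.2), this equals $\theta_s(x)$ for $s=n_+-n_-$, where
$$n_\pm(u)=\#\{i:\pm\lambda_i>\tanh u\}-\#\{i:\pm\mu_i>\tanh u\}.\tag{3.5}$$
Interlacing gives $n_\pm\in\{0,1\}$. Finally, $T(s)=-g'(0)=t$. ∎

### B. The interlacing construction

We approach the minimum in Lemma III.2 by reversing this reduction.

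*Achievability in Theorem III.1.* The trivial extension suffices for $t=0,1$, so let $0<t<1$. Put
$$v_j=\tanh\frac{(2j+1)\pi}{2\nu},\qquad-2n\le j\le2n-1.$$
Take as poles $\lambda_i$ the $v_j$ with $j$ even, together with $1$. Take as zeros $\mu_i$ the $v_j$ with $j$ odd. These sequences interlace, so the partial fraction expansion in Eq. (3.4) has positive weights $p_i$ summing to one.

Equation (3.5) now gives a function $s_n$ that equals $s_*$ on $[0,2\pi n/\nu]$ and equals $1$ afterwards. Hence $t_n:=T(s_n)\ge t$. Dominated convergence gives $F(s_n)\to F(s_*)=2e(t)$.

Choose a real symmetric matrix $H$ of size $2n+1$ with eigenvalues $\lambda_i$, whose first basis vector has spectral weights $p_i$. Set
$$\Gamma=\begin{pmatrix}0&-\mathrm iH\\ \mathrm iH&0\end{pmatrix}.$$
This is a purely imaginary Hermitian contraction. Let $a$ and $b$ be the first Majorana of each block, and let the other $4n$ Majoranas form $E$. Then $\langle-\mathrm iab\rangle=H_{11}=t_n$. Moreover, $G_{aa}=G_{bb}$ and $G_{ab}$ is imaginary. Thus Eq. (3.3) is an equality, and $I(a:b|E)=F(s_n)$.

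Attenuate $a$ by the factor $t/t_n$, and give each party one uncorrelated Majorana. The result is a Gaussian extension of $\tau_t$ whose conditional mutual information is at most $F(s_n)$. Therefore $E_{\rm sq}(\tau_t)\le e(t)$.

A Gaussian state with maximally mixed marginals becomes a product of such pairs and uncorrelated Majoranas after local orthogonal changes of basis. Products of the extensions above give the upper bound in part (ii). ∎

The numbers $\operatorname{artanh}v_j$ are equally spaced. The same pattern occurs in the half-chain entanglement spectrum of the transverse-field Ising model [16].

### C. Optimality over all physical extensions

The remaining step holds for any number of modes and any covariance matrix.

**Theorem III.4 (Gaussian extensions suffice).** *Fix a covariance matrix $M$ on $AB$. Let $J(M)$ be the infimum of $I(A:B|E)$ over all finite physical states whose $AB$ covariance is $M$. The infimum is unchanged when restricted to Gaussian states. In particular, the squashed entanglement of a Gaussian state is the infimum over its Gaussian extensions.*

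*Proof.* We associate two states with a physical state $\omega$ on $ABE$.

The first is a Gaussian model $\hat\omega$. Equip the real space of all odd Hermitian operators on $E$ with the form $\frac12\langle XY+YX\rangle$. Discard null vectors and choose an orthonormal basis. These operators anticommute with the Majoranas of $AB$, so together they form an orthonormal family $\{X_\mu\}$. The positive semidefinite matrix $\langle X_\mu X_\nu\rangle$ therefore equals $\mathbf 1-\mathrm i\hat M$ for a covariance matrix $\hat M$. Let $\hat\omega$ be the Gaussian state with this covariance. It has finitely many modes and the same $AB$ covariance as $\omega$.

The second state, $\omega^{[N]}$, is the restriction of $\omega^{\otimes N}$ to all $N$ copies of $E$ and the averaged Majoranas
$$\bar\gamma_j=N^{-1/2}\sum_{r=1}^N\gamma_j^{(r)},\qquad j\in AB.$$
Lemma B.1 shows that
$$I(\omega_N^{[N]})-I(\hat\omega_N)\longrightarrow0\tag{3.6}$$
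for every sequence of states $\omega_N$, however fast their extensions grow. Here $I(\cdot)$ denotes the conditional mutual information of the indicated state.

Choose $\omega_N$ with $AB$ covariance $M$ and $I(\omega_N)\le J(M)+N^{-2}$. Take an orthogonal $N\times N$ matrix whose first row is $N^{-1/2}(1,\dots,1)$. Apply it to the copy index of every Alice and Bob Majorana in $\omega_N^{\otimes N}$. This is a local change of basis, and each new pair $A_qB_q$ has covariance $M$.

In Eq. (2.2), the first term is now $I(\omega_N^{[N]})$, and every other term is at least $J(M)$. Thus
$$N\,I(\omega_N)\ge I(\omega_N^{[N]})+(N-1)J(M),$$
which gives $I(\omega_N^{[N]})\le J(M)+1/N$. By Eq. (3.6), the Gaussian states $\hat\omega_N$ approach $J(M)$. ∎

*Converse for Theorem III.1.* In the decomposition by local parity, an odd Hermitian contraction has the form
$$\begin{pmatrix}0&C\\C^\dagger&0\end{pmatrix}$$
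with $C$ a square contraction. Such a $C$ is a convex combination of unitaries. Since $e$ is increasing, we may assume that $C$ is unitary for both $a$ and $b$. Local even unitaries then turn $a$ and $b$ into Majoranas, with signs chosen so that $t=\langle-\mathrm iab\rangle\ge0$.

By Lemmas III.2 and III.3, every Gaussian state with this $AB$ covariance has
$$I(A:B|E)\ge I(a:b|E)\ge2e(t).$$
Theorem III.4 extends the bound to all physical states, proving part (i).

For distinct Alice Majoranas $a_j$ and distinct Bob Majoranas $b_j$, Eq. (2.2) now gives
$$E_{\rm sq}(\rho)\ge\sum_je\big(|\langle\mathrm ia_jb_j\rangle|\big).\tag{3.7}$$
A singular value decomposition of the Alice–Bob block proves part (ii). ∎

For $0<t<1$, no finite extension attains $E_{\rm sq}(\tau_t)$. If $\omega$ did, taking $\omega_N=\omega$ above would make the finite Gaussian state $\hat\omega$ optimal. This contradicts Lemmas III.2 and III.3, because $s_*$ has infinitely many jumps.

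### D. The optimal faithfulness bound

Call a state physically separable if it is a mixture of products of physical states. Let $\delta(\rho)$ be its distance from this set, measured by $\frac12\|\cdot\|_1$.

**Corollary III.5 (Faithfulness with one logarithm).** *For each fixed number of Alice and Bob modes, there is $c>0$ such that every physical state satisfies*
$$E_{\rm sq}(\rho)\ge c\,\frac{\delta(\rho)^2}{\log(2/\delta(\rho))}.$$
*The dependence on $\delta$ is optimal up to the constant, already for one mode per party.*

*Proof.* As $k\to0$, we have $K\to\pi/2$ and $K'\sim\log(1/k)$. Equation (1.2) then gives
$$e(t)\sim\frac{k^2K'}4=\frac{\pi^2t^2}{16K'},\qquad K'\sim\log(1/t).$$
This is the asymptotic formula in Eq. (1.3). By continuity and positivity, $e(t)\ge c_0t^2/\log(2/t)$ on $(0,1]$ for some $c_0>0$.

Let $\mathcal T$ dephase both local parities. Either $\frac12\|\rho-\mathcal T\rho\|_1$ or $\delta(\mathcal T\rho)$ is at least $\delta(\rho)/2$.

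In the first case, expand $\rho-\mathcal T\rho$ in Majorana monomials. Each of them is odd at both parties. One therefore has expectation of modulus at least $c_1\delta(\rho)$, where $c_1>0$ depends only on the number of modes. Equation (3.1) gives the claim.

In the second case, apply $\mathcal T$ to any extension of $\rho$. The result commutes with each of the three parities. It is thus an ordinary tripartite extension of $\mathcal T\rho$, with no larger conditional mutual information. In fixed dimension, ordinary squashed entanglement is at least a constant times the squared trace distance from the ordinary separable states [3]. For $\mathcal T\rho$ this distance is $\delta(\mathcal T\rho)$, since $\mathcal T$ is contractive and maps ordinary separable states to physically separable ones.

Finally, physically separable states have $\langle\mathrm i\gamma_2\gamma_3\rangle=0$, and $\|\tau_t-\tau_0\|_1=t$. Hence $\delta(\tau_t)=t/2$, and Eq. (1.3) proves optimality. ∎

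## IV. The limit of channel activation

A channel with zero one-use Holevo information can transmit only products of odd operators. We bound the total weight of these products, and then convert that bound into a coding converse.

### A. A bound on odd correlations

In the next lemma and the theorem that follows, $\otimes$ between operators denotes the matrix tensor product.

**Lemma IV.1 (Two-replica bound).** *Let $y_\alpha$ be finitely many odd Hermitian operators on one system, and put $\beta=\|\sum_\alpha y_\alpha\otimes y_\alpha\|$. For $S\subseteq\{1,\dots,m\}$ and labels $\boldsymbol\alpha=(\alpha_r)_{r\in S}$, let $y_{S,\boldsymbol\alpha}=\prod_{r\in S}y^{(r)}_{\alpha_r}$, in increasing order of $r$. Every physical state of $m$ copies satisfies*
$$\sum_{S,\boldsymbol\alpha}|\langle y_{S,\boldsymbol\alpha}\rangle|^2\le(1+\beta^2)^{m/2}.$$

*Proof.* Take the fermionic product of the state with a replica of itself, and mark replica operators with a prime. Define
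$$T_r=\sum_\alpha y_\alpha^{(r)}y_\alpha'^{(r)}.$$
These operators are even and anti-Hermitian. In a Jordan–Wigner representation of copy $r$ and its replica, $T_r=\sum_\alpha y_\alpha P\otimes y_\alpha$, where $P$ is the parity of copy $r$. Thus $\|T_r\|=\beta$ and $\|\mathbf 1+T_r\|=\sqrt{1+\beta^2}$.

Moving all primed factors in $\prod_{r\in S}T_r$ to the right produces the sign $(-1)^{|S|(|S|-1)/2}$. Reversing the order of the unprimed factors produces the same sign. Hence
$$\prod_{r\in S}T_r=\sum_{\boldsymbol\alpha}y_{S,\boldsymbol\alpha}^\dagger\,y'_{S,\boldsymbol\alpha}.$$
The sum in the lemma is therefore $\langle\prod_r(\mathbf 1+T_r)\rangle$, which is at most the product of the norms. ∎

### B. The output bound and the strong converse

**Theorem IV.2 (Half a bit is optimal).** *Let $\mathcal N$ be a fermionic channel on finitely many modes with $\chi^{\rm phys}(\mathcal N)=0$. For every $m\ge1$,*
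$$\chi^{\rm phys}(\mathcal N^{\otimes m})\le\frac m2\log2.$$
*Unassisted codes for $L$ equiprobable messages, and for a logical register of dimension $D$, satisfy respectively*
$$P_{\rm succ}\le\big(2^{m/2}/L\big)^{1/2},\qquad F_{\rm e}\le2^m/D^2,$$
*where $F_{\rm e}$ is the entanglement fidelity. The classical and quantum capacities are therefore at most $\frac12\log2$. At higher rates, the success probability and the fidelity tend to zero.*

*Proof.* By strict concavity of entropy, all physical inputs have the same output $\sigma$. Equivalently,
$$\mathcal N^*(x)=\operatorname{Tr}(\sigma x)\mathbf 1\quad\text{for every even }x.\tag{4.1}$$
Let $\Pi$ project onto the support of $\sigma$. By Eqs. (2.4) and (4.1), every block output $\omega$ is supported within the support of $\sigma_m=\sigma^{\otimes m}$.

On operators supported on $\Pi$, use the inner product $\operatorname{Tr}(\sigma^{1/2}x^\dagger\sigma^{1/2}x')$. It is real on Hermitian operators and makes the two parities orthogonal. Choose an orthonormal basis of Hermitian operators $x_\alpha$ of definite parity, with $x_0=\Pi$. Put $y_\alpha=\mathcal N^*(x_\alpha)$. Equation (4.1) gives $y_0=\mathbf 1$, and $y_\alpha=0$ for every other even label.

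We first show that $\beta\le1$ for the odd $y_\alpha$. The map
$$z\longmapsto\mathcal N^*\big(\sigma^{-1/2}\mathcal N(z)\sigma^{-1/2}\big)=\sum_\alpha y_\alpha\operatorname{Tr}(y_\alpha z)$$
is completely positive. Its Choi matrix is $\mathbf 1+W$, where $W=\sum_{\alpha\ \rm odd}y_\alpha\otimes\bar y_\alpha$. Conjugation by $P\otimes\mathbf 1$ reverses the sign of $W$, so $\|W\|\le1$. For every positive integer $p$, summing over odd labels gives
$$\operatorname{Tr}\Big(\sum_\alpha y_\alpha\otimes y_\alpha\Big)^{2p}=\sum\big(\operatorname{Tr}y_{\alpha_1}\cdots y_{\alpha_{2p}}\big)^2\le\sum\big|\operatorname{Tr}y_{\alpha_1}\cdots y_{\alpha_{2p}}\big|^2=\operatorname{Tr}W^{2p}.$$
Letting $p\to\infty$ yields $\beta\le\|W\|\le1$. This step is a special case of Haagerup's Cauchy–Schwarz inequality [17].

Ordered products of the $x_\alpha$ form an orthonormal basis for the inner product defined by $\sigma_m$. Parseval's identity, Eq. (2.4), and Lemma IV.1 show that the output $\omega$ of any physical input $\rho$ obeys
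$$\operatorname{Tr}\big(\sigma_m^{-1/2}\omega\,\sigma_m^{-1/2}\omega\big)=\sum_{S,\boldsymbol\alpha}|\langle y_{S,\boldsymbol\alpha}\rangle_\rho|^2\le2^{m/2}.\tag{4.2}$$
The logarithm of the left side is the sandwiched Rényi divergence of order two, which is at least $D(\omega\|\sigma_m)$ [18]. The Holevo information of an ensemble is at most its average relative entropy from any fixed state. This proves the first bound.

For a decoding POVM $\{\Lambda_\ell\}$, Eq. (4.2) and Cauchy–Schwarz give
$$\operatorname{Tr}(\Lambda_\ell\omega_\ell)\le2^{m/4}\big[\operatorname{Tr}(\sigma_m^{1/2}\Lambda_\ell\sigma_m^{1/2}\Lambda_\ell)\big]^{1/2}\le2^{m/4}(\operatorname{Tr}\sigma_m\Lambda_\ell)^{1/2}.$$
The numbers $\operatorname{Tr}\sigma_m\Lambda_\ell$ sum to one. Averaging over $\ell$ gives the bound on $P_{\rm succ}$.

Finally, average $\mathcal N^{\otimes m}$ over conjugation by the $2^m$ products of output parities. By Eq. (4.1), the result is the constant channel with output $\sigma_m$. Any code for a constant channel has entanglement fidelity $D^{-2}$. The original channel occurs in this average with weight $2^{-m}$, so $F_{\rm e}\le2^m/D^2$. ∎

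The one-mode channel of Ref. [1] attains both capacity bounds. At every even $m$, it also attains the Holevo bound and the zero-error bound $L\le2^{m/2}$.

Its matrix action is $\xi\mapsto(\xi+X\xi X)/2$. Ordinary tensor powers of this map perfectly distinguish the $2^{m-1}$ even superpositions of an $X$-basis string and its complement. Superselection alone therefore does not imply Theorem IV.2.

## V. Discussion

The channel of Ref. [1] is extremal among all finite fermionic channels with zero one-use Holevo information. Neither more modes nor non-Gaussian interactions can raise its classical or quantum rate.

For the noisy pair, the additive entanglement measure is now known exactly. Conditioning suppresses a weak odd correlation by a logarithmic factor, and no extension suppresses it further. Appendix C uses the exact value to show that the reversibility found at $t=1$ fails throughout $0<t<1$.

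We have not determined the entanglement cost of $\tau_t$, for which Appendix C gives only a lower bound. Theorem III.4 reduces the squashed entanglement of every fermionic Gaussian state to an optimization over covariance matrices of unbounded size. We have solved that optimization only for maximally mixed marginals.

## Appendix A: Solution of the variational problem

We prove Lemma III.2. For $t=0$, take $s=0$. For $t=1$, the constraint forces $s=1$, and $F(s)=\varphi(1)=\log2$. Now let $0<k<1$, and put
$$\xi_j=(2j+1)\nu,\qquad b_j=\frac{\pi\xi_j}2,\qquad z=\frac{2K'x}\pi .$$
We use the Fourier series of the Jacobi functions [19, §22.11],
$$k\operatorname{sn}z=\frac\pi K\sum_{j\ge0}\frac{\sin\xi_jx}{\sinh b_j},\qquad k\operatorname{cd}z=\frac\pi K\sum_{j\ge0}\frac{(-1)^j\cos\xi_jx}{\sinh b_j}.\tag{A1}$$

The standard integrals
$$\int_{-\infty}^\infty\frac{\cos\xi u}{\cosh^2u}\,du=\frac{\pi\xi}{\sinh(\pi\xi/2)},\qquad\int_0^\infty(\coth x-1)\sin\xi x\,dx=\frac\pi2\coth\frac{\pi\xi}2-\frac1\xi$$
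give
$$\int_0^\infty w(x,u)\cos\xi u\,du=\frac{\pi\sin\xi x}{2\sinh(\pi\xi/2)},\tag{A2}$$
$$\int_0^\infty[\coth x-w(x,u)]\sin\xi x\,dx=\frac{\pi[\cosh(\pi\xi/2)-\cos\xi u]}{2\sinh(\pi\xi/2)}.\tag{A3}$$
For Eq. (A2), write $w=\frac12\int_{-x}^x\cosh^{-2}(u+v)\,dv$. For Eq. (A3), integrate $(1-w)\sin\xi x$ by parts.

*The candidate.* The series
$$s_*(u)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j\cos\xi_ju}{2j+1}$$
has uniformly bounded partial sums, so Eq. (A2) applies term by term. Differentiating the result and using Eq. (A1) gives $\theta_{s_*}'(x)=(2K'/\pi)\,k\operatorname{cd}z$. Since $\frac d{dz}\operatorname{artanh}(k\operatorname{sn}z)=k\operatorname{cd}z$, we obtain
$$\tanh\theta_{s_*}(x)=k\operatorname{sn}z,\qquad T(s_*)=\frac2\pi kK'=t.$$

*Optimality.* Use the convexity of $\log\cosh$ and the identity
$$\frac{w(x,u)}{\sinh^2x}=\frac{\coth x-w(x,u)}{\cosh^2u}.$$
For every admissible $s$, they give
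$$F(s)-F(s_*)\ge\int_0^\infty\frac{[s(u)-s_*(u)]\,V(u)}{\cosh^2u}\,du,\qquad V(u)=\int_0^\infty k\operatorname{sn}z\,[\coth x-w(x,u)]\,dx.$$
Fubini's theorem applies because $|k\operatorname{sn}z|\le x$ and $\int_0^\infty w\,du=x$. By Eqs. (A1) and (A3), $V(u)=V_0-p(u)$, where
$$V_0=\frac{\pi^2}{2K}\sum_j\frac{\cosh b_j}{\sinh^2b_j},\qquad p(u)=\frac{\pi^2}{2K}\sum_j\frac{\cos\xi_ju}{\sinh^2b_j}.$$

The function $p(u)$ has the same sign as $\cos\nu u$. To see this, expand $\sinh^{-2}b=4\sum_{l\ge1}l\exp(-2lb)$ and use
$$\sum_{j\ge0}r^{2j+1}\cos((2j+1)\phi)=\frac{r(1-r^2)\cos\phi}{|1-r^2\exp(2\mathrm i\phi)|^2},\qquad0<r<1.$$
Thus $s_*p=|p|$, and
$$F(s)-F(s_*)\ge V_0\,[T(s)-t]+\int_0^\infty\frac{|p(u)|-s(u)p(u)}{\cosh^2u}\,du.\tag{A4}$$
The integral is nonnegative, and it vanishes only if $s=s_*$ almost everywhere. This proves optimality and uniqueness.

*The value.* Expand $\cosh b/\sinh^2b=2\sum_{l\ge0}(2l+1)\exp(-(2l+1)b)$ and sum over $j$ first. This gives
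$$\sum_j\frac{\cosh b_j}{\sinh^2b_j}=\sum_l\frac{2l+1}{\sinh b_l}=\frac{2kK^2}{\pi^2},$$
where the last equality is the derivative of the first series in Eq. (A1) at $x=0$. Hence $V_0=kK$.

Let $\mathsf E$ and $\mathsf E'$ be the complete elliptic integrals of the second kind that correspond to $K$ and $K'$. The standard derivative formulas and Legendre's relation [19, §§19.4, 19.7] read
$$\frac{d(kK)}{dk}=\frac{\mathsf E}{1-k^2},\qquad\frac{d(kK')}{dk}=\frac{K'-\mathsf E'}{1-k^2},\qquad\mathsf EK'+\mathsf E'K-KK'=\frac\pi2.$$
The second formula shows that $t$ increases from $0$ to $1$ with $k$. Applying all three to Eq. (1.2) gives
$$\frac{de}{dk}=\frac{kK(K'-\mathsf E')}{\pi(1-k^2)},\qquad\text{so that}\qquad2e'(t)=kK.$$

By Eq. (A4), the continuous function $kK$ is a subgradient of the minimum value at every $t\in(0,1)$. It is therefore its derivative. The minimum is at most $\varphi(t)$, which is the value of $F$ at the indicator of $[0,\operatorname{artanh}t]$. Both the minimum and $2e(t)$ thus tend to zero as $t\to0$, so they coincide. ∎

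The indicator differs from $s_*$, so uniqueness also gives
$$2e(t)<\varphi(t),\qquad0<t<1.\tag{A5}$$

## Appendix B: A central limit estimate uniform in the extension

We use the states $\hat\omega$ and $\omega^{[N]}$ defined in the proof of Theorem III.4.

**Lemma B.1.** *Fix $A$ and $B$. For any sequence of physical states $\omega_N$ on finite systems $ABE_N$,*
$$I(\omega_N^{[N]})-I(\hat\omega_N)\longrightarrow0 .$$

*Proof.* By Eq. (2.1), it suffices to compare $d(XE)-d(E)$ for $X=A$, $B$, and $AB$. Fix one such $X$, with $n$ Majoranas, and restrict all states to $X$ and the conditioning system.

*Step 1: an integral formula.* For $0<\eta<1$, let $\omega_\eta$ be obtained by multiplying each monomial of $\omega$ by $\eta$ for every Majorana of $X$ that it contains. On one Majorana, this noise is the map
$$\omega\longmapsto\tfrac{1+\eta}2\,\omega+\tfrac{1-\eta}2\,\gamma_j\omega\gamma_j.$$
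Hence
$$\gamma_j\omega_\eta\gamma_j\le\kappa\,\omega_\eta,\qquad\kappa=\frac{1+\eta}{1-\eta}.\tag{B1}$$
The support of $\omega_\eta$ does not depend on $\eta$, and differentiation gives
$$\eta\,\partial_\eta\,d(XE)_{\omega_\eta}=\tfrac12\sum_{j\in X}D(\omega_\eta\|\gamma_j\omega_\eta\gamma_j).\tag{B2}$$

For $0\le y<1$, define inner products on operators, modulo null vectors, by
$$\langle U,O\rangle_y=\tfrac{1+y}2\langle U^\dagger O\rangle+\tfrac{1-y}2\langle OU^\dagger\rangle=\langle U,(1+y\mathcal K)O\rangle_0.$$
Expectations are taken in $\omega_\eta=\sum_up_u|u\rangle\langle u|$. The map $\mathcal K$ multiplies $|u\rangle\langle v|$ by $(p_v-p_u)/(p_v+p_u)$. Put
$$R_j(\eta,y)=\langle\gamma_j,(1+y\mathcal K)^{-1}\gamma_j\rangle_0=\max_O\big\{2\operatorname{Re}\langle\gamma_j,O\rangle_0-\langle O,O\rangle_y\big\}.\tag{B3}$$

Since $\gamma_j$ is Hermitian, its spectral measure for $\mathcal K$ is symmetric. Therefore
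$$\frac{R_j-1}{y^2}=\Big\langle\gamma_j,\frac{\mathcal K^2}{1-y^2\mathcal K^2}\gamma_j\Big\rangle_0.$$
Evaluating in the eigenbasis and using Eq. (B1), we find
$$0\le\frac{R_j-1}{y^2}\le\frac14\Big(\operatorname{Tr}\big[\omega_\eta^2(\gamma_j\omega_\eta\gamma_j)^{-1}\big]-1\Big)\le\frac\kappa4,\tag{B4}$$
$$\int_0^1\frac{R_j-1}{y^2}\,dy=\langle\gamma_j,\mathcal K\operatorname{artanh}(\mathcal K)\gamma_j\rangle_0=\frac12D(\omega_\eta\|\gamma_j\omega_\eta\gamma_j)\le\frac12\log\kappa.\tag{B5}$$
Equations (B2) and (B5) yield
$$d(XE)-d(E)=\sum_{j\in X}\int_0^1\frac{d\eta}\eta\int_0^1\frac{R_j(\eta,y)-1}{y^2}\,dy.\tag{B6}$$

Write $\hat R_j$ and $R_j^{[N]}$ for the quantities (B3) of $\hat\omega$ and $\omega^{[N]}$. We will prove
$$0\le R_j^{[N]}-\hat R_j\le C/N.\tag{B7}$$
Here and below, $C$ denotes constants that depend only on $n$, $\eta$, and $y$. Given Eq. (B7), apply dominated convergence to the difference of the two expressions (B6). Equation (B4) controls the inner integral. Equation (B5) controls the outer one, because $\eta^{-1}\log\kappa$ is integrable. The lemma follows.

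*Step 2: the Gaussian value.* Fix $\eta$ and $y$, and write $\|O\|^2=\langle O,O\rangle_0$.

In a Gaussian state, the creation and annihilation operators of the normal modes are eigenvectors of $\mathcal K$. The maximum in Eq. (B3) is then attained at an operator linear in the Majoranas. Such operators probe only two-point functions, which the noise rescales identically in $\omega$ and $\hat\omega$. Thus $\hat R_j$ equals the maximum in Eq. (B3) for $\omega_\eta$, restricted to
$$\mathcal L=\operatorname{span}\{\gamma_l:l\in X\}+\{\text{odd operators on }E\}.$$

Let $Z\in\mathcal L$ be the maximizer, so that $\|Z\|\le1/(1-y)$. The functional
$$\ell(O)=\langle\gamma_j,O\rangle_0-\langle Z,O\rangle_y$$
vanishes on $\mathcal L$ by optimality, and on even operators by parity. In particular, it vanishes on each $\gamma_l$ and on every operator on $E$. It also satisfies $|\ell(O)|\le C\|O\|$.

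*Step 3: estimates on $N$ copies.* The noise commutes with orthogonal changes of basis among the noisy Majoranas. We may therefore compute $R_j^{[N]}$ in the state $\omega_\eta^{\otimes N}$. We use three facts.

(a) Let $\zeta$ be a real linear combination of the $X$-Majoranas of all copies, with coefficient vector of length at most one. Then $\|\zeta O\|\le\sqrt\kappa\,\|O\|$. This follows from Eq. (B1) in a rotated basis.

(b) Write $O=\sum_{S\subseteq X}\bar\gamma_SO_S$, where $\bar\gamma_S$ is an ordered monomial and $O_S$ acts on the copies of $E$. Then $\sum_S\|O_S\|^2\le(1-\eta)^{-n}\|O\|^2$. Indeed, the noise deletes all the $\bar\gamma_l$ with probability $(1-\eta)^n$. In the resulting state, the summands are orthogonal and have norms $\|O_S\|$.

(c) Let $\mathbb E_r$ take the expectation over all copies except copy $r$. For every $y$, it is the orthogonal projection onto the operators of copy $r$, and it commutes with multiplication by these operators. Centered operators on different copies are orthogonal, so Bessel's inequality gives
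$$\sum_r\|\mathbb E_rO-\langle O\rangle\|^2\le\|O\|^2.$$

*Step 4: the residual.* Put $\bar Z=N^{-1/2}\sum_rZ^{(r)}$. This operator involves only the $\bar\gamma_l$ and the copies of $E$, so it is admissible in the maximization for $R_j^{[N]}$. At $\bar Z+O$, the objective equals
$$\hat R_j+2\operatorname{Re}\ell_N(O)-\langle O,O\rangle_y,\qquad\ell_N(O)=N^{-1/2}\sum_r\ell(\mathbb E_rO).$$
Equation (B7) therefore follows from $|\ell_N(O)|\le CN^{-1/2}\|O\|$. By (b), it suffices to bound $\ell_N(\bar\gamma_SO_S)$ by $CN^{-1/2}\|O_S\|$.

For a fixed $r$, write $\bar\gamma_l=\zeta_l+N^{-1/2}\gamma_l^{(r)}$, where $\zeta_l$ does not involve copy $r$. Expanding the monomial gives
$$\bar\gamma_SO_S=\zeta_SO_S+N^{-1/2}\sum_{l\in S}\pm\gamma_l^{(r)}U_l+Y_r,\qquad U_l=\bar\gamma_{S\setminus\{l\}}O_S.$$
Every term of $Y_r$ contains at least two factors of $N^{-1/2}$. By (a), $\|Y_r\|\le C\|O_S\|/N$ and $\|U_l\|\le C\|O_S\|$.

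The operator $\mathbb E_r(\zeta_SO_S)$ acts only on the $r$th copy of $E$, so $\ell$ annihilates it. Since $\ell(\gamma_l)=0$, we also have
$$\big|\ell\big(\mathbb E_r(\gamma_l^{(r)}U_l)\big)\big|=\big|\ell\big(\gamma_l[\mathbb E_rU_l-\langle U_l\rangle]\big)\big|\le C\,\|\mathbb E_rU_l-\langle U_l\rangle\|.$$
The operators $U_l$ do not depend on $r$. Cauchy–Schwarz and (c) now give
$$|\ell_N(\bar\gamma_SO_S)|\le\frac CN\sum_{l\in S}\sum_r\|\mathbb E_rU_l-\langle U_l\rangle\|+\frac C{\sqrt N}\|O_S\|\le\frac{C'}{\sqrt N}\|O_S\|.$$
No constant depends on $E$ or on $\omega$. This proves Eq. (B7). ∎

## Appendix C: Operational rates for the noisy pair

Let $E_{\rm C}$ and $E_{\rm D}$ be the formation cost and the distillable entanglement under fermionic local operations and classical communication (LOCC), with vanishing trace distance, as defined in Ref. [1]. We count each two-mode Bell pair as $\log2$.

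**Corollary C.1 (Irreversibility).** *For $0<t<1$,*
$$E_{\rm D}(\tau_t)\le e(t)<\tfrac12\varphi(t)\le E_{\rm C}(\tau_t).$$

*Proof.* The strict inequality is Eq. (A5).

For distillation, $E_{\rm sq}$ does not increase under LOCC, by the argument of Ref. [2]. Local channels do not increase conditional mutual information. An announced outcome $Y$ can also be copied into the extension, and $I(AY:B|E)\ge I(A:B|EY)$.

Suppose $m$ copies yield $n$ Bell pairs within trace distance $\epsilon<1/2$. The output has $2n$ Majorana pairs with correlation of modulus at least $1-2\epsilon$. Equation (3.7) gives
$$m\,e(t)\ge2n\,e(1-2\epsilon).$$
Letting $\epsilon\to0$ proves the first inequality.

For formation, let $Q_r=-\mathrm ia_rb_r$ be the correlated bilinear of copy $r$. Choose $0<s<1$ with $t=2s/(1+s^2)$, and put $W=\prod_{r=1}^m(\mathbf 1+sQ_r)\ge0$. Apply Cauchy–Schwarz and Lemma IV.1 with the single operator $y=\sqrt s\,\gamma$. Every product of physical states then satisfies
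$$\langle W\rangle\le\sum_Ss^{|S|}\,|\langle a_S\rangle|\,|\langle b_S\rangle|\le(1+s^2)^{m/2}.$$

A protocol that starts from $n$ Bell pairs produces a mixture of physical pure states of Schmidt rank at most $2^n$ [1]. Choose their Schmidt vectors to have definite parity. Each such state is at most $2^n$ times its dephasing in the Schmidt basis, which is physically separable. The output therefore has
$$\langle W\rangle\le2^n(1+s^2)^{m/2}.$$

On the other hand, $(\mathbf 1+sQ_r)^2=(1+s^2)(\mathbf 1+tQ_r)$, and $\langle\log(\mathbf 1+tQ_r)\rangle=\varphi(t)$ in $\tau_t$. By the law of large numbers, any output whose trace distance from $\tau_t^{\otimes m}$ vanishes has
$$\langle W\rangle\ge(1+s^2)^{m/2}\exp\big[\tfrac m2\varphi(t)-o(m)\big].$$
Hence $n\log2\ge\frac m2\varphi(t)-o(m)$. ∎
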